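# Semiparametric Power Envelopes for Cointegration Tests against Fixed Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how rarely a test can miss cointegration at a fixed alternative. The model is a first-order vector autoregression with i.i.d. innovations, and the null hypothesis is no cointegration. Tests must have level $\alpha$ in finite samples whatever the innovation density. At the alternative, we assume that the error-correction matrix satisfies $\operatorname{rank}\Pi^2=\operatorname{rank}\Pi=r\ge1$, and that the density is positive and continuous with a polynomial tail bound. For $e^{-T}\le\alpha\le1/2$, the smallest type II error is then $\{\log(1/\alpha)/T\}^{rT/2}$, up to a factor $e^{O(T)}$. At a fixed level it decays faster than exponentially, and its leading exponent depends only on the cointegration rank. A single test attains this order without knowing $\Pi$, $r$, the trend or the density. When $\alpha\to0$ and $\log(1/\alpha)=o(T)$, we determine the envelope up to a factor $e^{o(T)}$. The density then enters through the deficit in Stam's inequality, and a departure from Gaussianity can lower the envelope.

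## 1 Introduction

Optimality theory for unit root and cointegration tests is largely local. Gaussian envelopes and nearly efficient tests are due to Elliott et al. (1996) and Boswijk et al. (2015). Jansson (2008) and Zhou et al. (2019) treat an unknown innovation density in the unit root problem, and Hallin et al. (2016) treat elliptical densities in the error-correction model. Zhou (2023) removes ellipticity and derives the envelopes of asymptotically invariant cointegration tests against $\Pi=C/T$. In that theory the optimal test depends on $C$, and non-Gaussianity can only add power.

We study the envelope of Zhou's model when $\Pi$ is fixed. Power then tends to one, and the question is how fast. In regular problems the best type II error at a fixed level decays exponentially, at a Kullback–Leibler rate. This underlies the efficiency concept of Hodges and Lehmann (1956). Cointegration turns out to be different, and we establish three results under the assumptions of Section 2.

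First, the best type II error at a fixed level $\alpha\le1/2$ is
$$\exp\{-\tfrac r2\,T\log T+O(T)\},$$
where $r$ is the cointegration rank. Theorem 3.1 gives nonasymptotic upper and lower bounds that also cover levels as small as $e^{-T}$.

Second, Theorem 3.2 identifies the $O(T)$ term when the level vanishes subexponentially. It depends on the product of the nonzero eigenvalues of $\Pi$ and on a nonnegative functional of the density. That functional is zero exactly when the shocks to the cointegrating relations are Gaussian and independent of the shocks to the common trends. For a given covariance matrix, the Gaussian density minimizes it if and only if the two groups of shocks are uncorrelated.

Third, one test attains the order in Theorem 3.1 at all these alternatives (Theorem 4.1). It compares the steps of each detrended linear combination of the series with its level. Its validity rests on a distribution-free bound, uniform over hyperplanes, for the time a random walk spends near a hyperplane. By contrast, the trace test of Johansen (1991) misses the optimal order already for one Gaussian series.

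The closest earlier result we know is that of Bercu et al. (1997) for the scalar Gaussian autoregression with stable root $\theta$. They obtain the large deviation rate $\frac12\log\{(1+\theta^2-2\theta x)/(1-x^2)\}$ for the Yule–Walker estimator. Its divergence at $x=1$ points to superexponential decay in that special case. They also show that an end effect keeps the rate for least squares finite. We are not aware of earlier fixed-alternative envelopes for cointegration, or for a unit root under an unknown density. Our statistic is related to the level-crossing test of Burridge and Guerre (1996). The proof of Theorem 3.2 borrows the empirical-measure tests of Hoeffding (1965), the theory of Donsker and Varadhan (1975, 1976), and the $L^2$ method of Wu (2000) for nonreversible processes.

Section 2 gives the model, Section 3 the envelopes and Section 4 the test. Section 5 discusses what remains open. All proofs are in the Appendix.

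## 2 Model

We observe $y_0,\dots,y_T\in\mathbb R^p$, where
$$y_t=\mu+\tau t+x_t,\qquad \Delta x_t=\Pi x_{t-1}+\varepsilon_t,\qquad x_0=0,\tag{1}$$
and the $\varepsilon_t$ are i.i.d. with density $f$. As in Zhou (2023), $\mathfrak F_p$ is the class of positive, absolutely continuous densities with mean zero, finite nonsingular covariance and finite Fisher information. A test has *level* $\alpha$ if its rejection probability is at most $\alpha$, at the given $T$, throughout
$$H_0:\ \Pi=0,\qquad \mu,\tau\in\mathbb R^p,\quad f\in\mathfrak F_p .$$
The following conditions concern only the alternative at which power is evaluated.

**Assumption 1.**

(a) $\operatorname{rank}\Pi^2=\operatorname{rank}\Pi=r\ge1$.

(b) $f\in\mathfrak F_p$ is continuous, and $\sup_\varepsilon(1+|\varepsilon|)^{p+\gamma}f(\varepsilon)<\infty$ for some $\gamma>0$.

Part (a) holds for every cointegrated $I(1)$ system and every stationary system of the form (1). It also allows explosive roots. Part (b) covers Gaussian densities, their centered finite mixtures, and multivariate Student densities with finite variance.

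Write $\Pi=AB'$ with $A$ and $B$ of size $p\times r$, and let the columns of $A_\perp$ be a basis of $\ker A'$. Part (a) says that $G:=B'A$ is nonsingular, and hence so is $(B,A_\perp)$. The determinant of $G$ is the product of the nonzero eigenvalues of $\Pi$. Put
$$u_t=B'x_t,\qquad \zeta_t=B'\varepsilon_t,\qquad \xi_t=A_\perp'\varepsilon_t .$$
The model becomes
$$\Delta u_t=Gu_{t-1}+\zeta_t,\qquad A_\perp'\Delta x_t=\xi_t.\tag{2}$$
Thus $\zeta_t$ drives the cointegrating relations and $\xi_t$ drives the common trends. Let $F$ be the density of $(\zeta_t,\xi_t)$. When $r=p$, the variable $\xi$ and all integrals over it are omitted.

**Remark 2.1.** Every density on $\mathbb R^p$ is an $L^1$ limit of members of $\mathfrak F_p$. To see this, approximate it by a finite Gaussian mixture and cancel the mean with a distant component of small weight, as in Bahadur and Savage (1956). A level-$\alpha$ test therefore has level $\alpha$ whenever the increments are i.i.d. with any density. This remains true if $\tau=0$ is imposed under $H_0$, so our results cover the models with and without a trend.

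**Remark 2.2.** Observing $y_0$ is a notational convenience. The lower bounds on the type II error hold a fortiori without it. The upper bounds hold conditionally on any starting value, so they can be applied to $y_1,\dots,y_T$.

## 3 Semiparametric Power Envelopes

### 3.1 The order of the envelope

Fix an alternative $(\mu,\tau,\Pi,f)$ and define
$$\beta_T(\alpha):=\inf\{\mathrm E_{\mu,\tau,\Pi,f}(1-\phi):\ \phi\text{ has level }\alpha\}.$$
The power envelope is $1-\beta_T(\alpha)$. No invariance restriction is imposed.

**Theorem 3.1.** *Under Assumption 1 there are constants $0<c<C<\infty$, depending only on $(\Pi,f)$, such that for all $T\ge1$ and $e^{-T}\le\alpha\le1/2$,*
$$\Big(\frac{c\log(1/\alpha)}{T}\Big)^{rT/2}\le\beta_T(\alpha)\le\Big(\frac{C\log(1/\alpha)}{T}\Big)^{rT/2}.$$

The lower bound has a simple source. A random walk with steps of order $T^{-1/2}$ stays bounded, and a valid test must accept most of its paths. The process $u_t$ follows such a path only if $\zeta_t$ falls, at nearly every date, in a prescribed window of width $T^{-1/2}$. This costs a factor $T^{-r/2}$ per observation. The upper bound shows that there is no cheaper way to imitate the null, even though heavy tails are allowed under both hypotheses.

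### 3.2 The constant

For a density $\nu$ on $\mathbb R^r$ with $\sqrt\nu$ in the Sobolev space $H^1$, let $J(\nu)=4\int\nabla\sqrt\nu\,(\nabla\sqrt\nu)'$ be its Fisher information, which is positive definite. If $\nu$ also has finite variance, let $H(\nu)$ be its entropy and set
$$\mathcal S(\nu):=H(\nu)+\tfrac12\log\det\{J(\nu)/(2\pi e)\}.$$
This quantity is affine invariant. It is nonnegative by Stam's (1959) inequality in its multivariate form, and it is zero exactly when $\nu$ is Gaussian (Carlen, 1991). Define
$$\mathcal D:=\inf_{\nu,g}\big\{\mathrm{KL}(\nu\otimes g\,\|\,F)+\mathcal S(\nu)\big\}\in[0,\infty),\tag{3}$$
where $\nu$ ranges over these densities and $g$ over all densities on $\mathbb R^{p-r}$.

**Theorem 3.2.** *Under Assumption 1, if $\alpha_T\to0$ and $\log(1/\alpha_T)=o(T)$, then*
$$\beta_T(\alpha_T)^{1/T}=(1+o(1))\,\Big(\frac{8\log(1/\alpha_T)}{rT}\Big)^{r/2}\,\frac{e^{-\mathcal D}}{|\det G|}.$$

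In the proof, $\nu$ is the occupation density of $-Gu_t$ along a path that imitates the null, and $g$ is the law of $\xi_t$ along that path. Fisher information measures the null probability of confining a random walk to a given occupation density. The level $\alpha_T$ limits how much confinement the test must tolerate.

### 3.3 The role of non-Gaussianity

A larger $\mathcal D$ means a higher envelope.

**Corollary 3.1.** *Let Assumption 1 hold.*

*(a) $\mathcal D=0$ if and only if $\zeta_t$ is Gaussian and independent of $\xi_t$.*

*(b) If $f$ is Gaussian, then $\mathcal D=-\frac12\sum_i\log(1-\varrho_i^2)$, where the $\varrho_i$ are the canonical correlations between $\zeta_t$ and $\xi_t$.*

*(c) Among densities satisfying Assumption 1(b) with a given covariance $\Sigma$, the infimum of $\mathcal D$ is zero. Hence the Gaussian density minimizes $\mathcal D$ if and only if $r=p$ or $B'\Sigma A_\perp=0$.*

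At the levels covered by Theorem 3.2, every non-Gaussian density allowed by Assumption 1 therefore helps against a stationary alternative. With a common trend and correlated shocks, some non-Gaussian densities make cointegration harder to detect than the Gaussian density with the same covariance. This cannot happen for the local envelopes, because the local power of a Gaussian test depends on $f$ only through $\Sigma$.

## 4 Semiparametric Inference

### 4.1 A test of optimal order

For $v=(b,m_0,m_1)\in\mathbb R^{p+2}$, let
$$q_t(v)=b'y_t-m_0-m_1t,\qquad \rho_t(v)=\min\Big\{1,\frac{|\Delta q_t(v)|}{|q_{t-1}(v)|}\Big\},$$
with $0/0=0$. For a finite-variance random walk without drift, $\rho_t$ is typically of order $T^{-1/2}$. For a stationary cointegrating relation it is of order one. With $\log_+=\max(\log,0)$, define
$$\Xi_T(s):=\sup_v\frac1T\sum_{t=1}^T\log_+\frac{\rho_t(v)}{s},\qquad s>0 .$$
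This statistic is lower semicontinuous in the data, hence measurable. It is invariant to $\mu$, to $\tau$ and to nonsingular linear transformations of the series.

**Theorem 4.1.** *There is a constant $R_p$, depending only on $p$, such that for all $T\ge1$ and $0<\alpha\le1/2$ the test*
$$\phi_{T,\alpha}:=\mathbf 1\Big\{\Xi_T\big(R_p\sqrt{\log(1/\alpha)/T}\,\big)>1\Big\}$$
*has level $\alpha$. At every alternative satisfying Assumption 1, its type II error is at most $\{C\log(1/\alpha)/T\}^{rT/2}$, where $C$ depends only on $(\Pi,f)$.*

The test examines one linear combination at a time, but it accepts only if all $r$ cointegrating relations move slowly. This is why it adapts to the rank.

The next result uses the power enhancement device of Fan et al. (2015). It is immediate from Theorem 4.1.

**Corollary 4.1.** *Let $\psi_T$ be any sequence of tests and put $\psi_T^+=\max(\psi_T,\phi_{T,1/T})$. Then $\psi_T^+-\psi_T\to0$ in probability under the null and under contiguous alternatives. At every alternative satisfying Assumption 1, the type II error of $\psi_T^+$ is at most $\exp\{-(r/2+o(1))T\log T\}$.*

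The tests of Zhou (2023) can thus be given the optimal leading exponent with no change in their asymptotic size or local power.

### 4.2 Comparison with the trace test

For $p=1$ and $\tau=0$, the trace test rejects for large values of
$$\Lambda_T=\frac{T\big(\sum_{t=1}^T x_{t-1}\Delta x_t\big)^2}{\sum_{t=1}^T(\Delta x_t)^2\,\sum_{t=1}^Tx_{t-1}^2},\qquad x_t=y_t-y_0 .$$

**Proposition 4.1.** *Let $p=1$, $\tau=0$ and $-2<\Pi<0$, and let $f$ satisfy Assumption 1(b). There is a constant $C$ such that, for every critical value $k>0$ and all large $T$,*
$$\mathrm P(\Lambda_T\le k)\ge\tfrac12\min_{|\varepsilon|\le C\sqrt T}f(\varepsilon)^2 .$$

The right side is $e^{-O(T)}$ for Gaussian innovations and of order $T^{-4}$ for Student $t_3$ innovations. In both cases $\phi_{T,\alpha}$ achieves $T^{-T/2}e^{O(T)}$ at a fixed level.

## 5 Discussion of extensions

Three questions remain open. At a fixed level, we have determined the envelope only up to a factor $e^{O(T)}$. The tests that attain the constant in Theorem 3.2 depend on the alternative, and we have not shown that one test attains it everywhere. Finally, our proofs do not cover additional lags or a positive rank under the null.

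The constant $R_p$ delivered by the proof is conservative. The purpose of $\phi_{T,\alpha}$ is to establish attainability, and we make no claim about its small-sample performance.

## Appendix: Proofs

Throughout, $a=\log(1/\alpha)$, $\sigma=\sqrt{a/T}$, and $|\cdot|$ is the maximum norm. Constants $c,C$ may change from line to line. In Section A.1 they depend only on $p$.

### A.1 Distribution-free bounds for random walks

**Lemma A.1.** *Let $X_0,X_1,\dots$ be i.i.d. real random variables and $S_n=X_1+\dots+X_n$. For integers $L\ge1$ and real $\lambda\ge1$,*
$$\sum_{n=0}^L\mathrm P(|S_n|<\lambda|X_0|)\le C\lambda\sqrt L .$$

*Proof.* Let $N$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $L$. Then $\mathrm P(N=n)\ge1/\{e(L+1)\}$ for $n\le L$. If $\varphi$ is the characteristic function of $X_0$, that of $S_N$ is $\varphi_N=1/\{1+L(1-\varphi)\}$.

Take $x>0$ with $\varpi(x):=\mathrm P(|X_0|\ge x)>0$. Taking real parts and applying Jensen's inequality gives
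$$|\varphi_N(\theta)|\le\mathrm E\Big[\frac1{1+L\varpi(x)(1-\cos\theta X_0)}\ \Big|\ |X_0|\ge x\Big].$$
Esseen's (1966) inequality bounds the probability that $S_N$ lies in any interval of length $x$ by $Cx\int_{-1/x}^{1/x}|\varphi_N|$. Substitute $\vartheta=\theta X_0$, and use periodicity and the identity
$$\int_0^{2\pi}\frac{d\vartheta}{1+b(1-\cos\vartheta)}=\frac{2\pi}{\sqrt{1+2b}} .$$
The bound becomes $C\{L\varpi(x)\}^{-1/2}$, so $\mathrm P(|S_N|<\lambda x)\le C\lambda\{L\varpi(x)\}^{-1/2}$.

Since $\mathrm P\{\varpi(|X_0|)\le h\}\le h$, we have $\mathrm E\,\varpi(|X_0|)^{-1/2}\le2$. Hence $\mathrm P(|S_N|<\lambda|X_0|)\le C\lambda/\sqrt L$. Multiplying by $e(L+1)$ proves the claim. ∎

**Lemma A.2.** *Let $\Delta y_1,\dots,\Delta y_L$ be i.i.d. with a density, and put $\kappa=1/(2p+6)$. For $\lambda\ge1$,*
$$\mathrm E\sup_v\frac1L\#\{t\le L:\rho_t(v)>1/\lambda\}\le C(\lambda/\sqrt L)^{2\kappa}.$$

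*Proof.* Put $d=p+1$ and $Z_t=(\Delta y_t',1)'\in\mathbb R^d$. Consider tuples $(t;s_0,\dots,s_d)$ with $0\le s_0<\dots<s_d<L$, $1\le t\le L$ and $t\notin(s_0,s_d]$. The vectors $Z_t$ and $D_i=\sum_{s_{i-1}<j\le s_i}Z_j$, $i=1,\dots,d$, are independent. The $D_i$ form a basis almost surely, because their determinant is a nonzero polynomial in the increments. Write $Z_t=\sum_ic_iD_i$, and call the tuple *bad* if $\max_i|c_i|>1/(2d\lambda)$.

Fix $i$, condition on $(D_j)_{j\ne i}$, and let $n$ be a unit normal to their span. Then $c_i=n'Z_t/n'D_i$. The probability that $|c_i|>1/(2d\lambda)$ depends on the tuple only through the gaps $s_j-s_{j-1}$. By Lemma A.1, its sum over the $i$th gap is at most $C\lambda\sqrt L$. There are at most $L^{d+1}$ choices of the other gaps, $s_0$ and $t$. The number $N_{\rm bad}$ of bad tuples therefore satisfies
$$\mathrm EN_{\rm bad}\le CL^{d+2}\lambda/\sqrt L .$$

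Now fix $v$, and let $N$ be the number of dates with $|q_{t-1}|<\lambda|\Delta q_t|$. Order these dates by $|q_{t-1}|$. Call the first $\lfloor N/2\rfloor$ *low* and the others *high*. Each high date $t$ has at least half of the low dates on one side of it. Choose $d+1$ of those, $t_0<\dots<t_d$, and put $s_i=t_i-1$. The resulting tuple is bad, since otherwise
$$|\Delta q_t|=\Big|\sum_ic_i(q_{s_i}-q_{s_{i-1}})\Big|\le\lambda^{-1}\max_i|q_{s_i}|\le\lambda^{-1}|q_{t-1}| .$$
Counting these tuples gives $N^{d+2}\le C(1+N_{\rm bad})$. The right side does not depend on $v$. Jensen's inequality completes the proof, because $1/(d+2)=2\kappa$. ∎

**Lemma A.3.** *For each $\eta\in(0,1]$ there is $R=R(p,\eta)$ such that, whenever the increments are i.i.d. with a density and $\alpha\le1/2$,*
$$\mathrm P\{\Xi_T(R\sigma)>\eta\}\le\alpha^2\le\alpha/2 .$$

*Proof.* Put $s=R\sigma$. We may assume $s<1$, since otherwise the statistic is zero. For a sample of length $n$, Jensen's inequality and Lemma A.2 give
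$$\mathrm Ee^{\kappa\Xi_n(s)}\le\mathrm E\sup_v\frac1n\sum_t\max(1,\rho_t/s)^\kappa\le1+C\int_1^{1/s}\kappa h^{\kappa-1}(hs\sqrt n)^{-2\kappa}dh\le1+C(ns^2)^{-\kappa}.$$
Choose $Q\ge1$ with $CQ^{-\kappa}\le\kappa\eta/4$, and set $L=\lceil Q/s^2\rceil\le2Q/s^2$. If $R^2\log2\ge2Q$, then $L\le T$. Split the sample into $K=\lfloor T/L\rfloor\ge R^2a/(4Q)$ blocks with lengths in $[L,2L)$.

Because $m_0$ is free, the statistic $\Xi^{(j)}$ computed from block $j$ depends only on the increments in that block. The $\Xi^{(j)}$ are therefore independent, and $\Xi_T(s)\le(2/K)\sum_j\Xi^{(j)}$. Markov's inequality yields
$$\mathrm P\{\Xi_T(s)>\eta\}\le e^{-\kappa\eta K/2}e^{\kappa\eta K/4}=e^{-\kappa\eta K/4}.$$
This is at most $e^{-2a}$ when $R$ is large enough. ∎

### A.2 Proofs of Theorems 4.1 and 3.1

*Proof of Theorem 4.1.* The level follows from Lemma A.3 with $R_p=R(p,1)$. For the power, we treat general $s>0$ and $\eta\in(0,1]$. Under the alternative, put
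$$\bar\rho_t=\min\{1,|\Delta u_t|/|u_{t-1}|\},\qquad \omega_t=\max(1,\bar\rho_t/s)^{-(r+1)},\qquad n_t=1+|(\zeta_t,\xi_t)| .$$
Each coordinate of $u_t$ equals $q_t(v_i)$ for some $v_i$, and $\bar\rho_t\le\max_i\rho_t(v_i)$. Hence
$$\Xi_T(s)\le\eta\ \Longrightarrow\ \sum_t\log_+(\bar\rho_t/s)\le r\eta T\ \Longrightarrow\ \prod_t\omega_t\ge e^{-r(r+1)\eta T}.\tag{4}$$

The function $(1+|(\zeta,\xi)|)^{\gamma/2}F(\zeta,\xi)$ is integrable and bounded by $C|(\zeta,\xi)|^{-p}$. Its integral over $\xi$ is therefore at most $C|\zeta|^{-r}$. Choose $h_0\in(0,1)$ with $|Gu|\ge2h_0|u|$ for all $u$. If $\bar\rho_t\le h\le h_0$, then by (2), $\zeta_t$ lies in the cube of side $2h|u_{t-1}|$ centered at $-Gu_{t-1}$. On that cube,
$$|\zeta_t|\ge h_0|u_{t-1}|.\tag{5}$$
Let $\mathrm E_{t-1}$ denote expectation given the past. It follows that
$$\mathrm E_{t-1}[n_t^{\gamma/2}\mathbf 1\{\bar\rho_t\le h\}]\le Ch^r ,$$
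the left side being zero if $u_{t-1}=0$. After enlarging $C$, this holds for all $h>0$. Since $\omega_t=\int_1^\infty(r+1)z^{-r-2}\mathbf 1\{\bar\rho_t\le zs\}\,dz$, we obtain
$$\mathrm E_{t-1}\omega_t\le\mathrm E_{t-1}[n_t^{\gamma/2}\omega_t]\le Cs^r.\tag{6}$$
By (4), (6) and Markov's inequality, $\mathrm P\{\Xi_T(s)\le1\}\le(Cs^r)^T$. Take $s=R_p\sigma$. ∎

*Proof of Theorem 3.1.* The upper bound follows from Theorem 4.1.

For the lower bound, keep $\mu$ and $\tau$ and define a law $\mathrm P_0$ as follows. Let $u_t=W(c_0\sigma^2t)$, where $W$ is a standard Brownian motion in $\mathbb R^r$ and $c_0=4/(r\pi^2)$. Let $\xi_t=A_\perp'\Delta x_t$ be i.i.d. uniform on a unit cube, independently of $W$. By Remark 2.1, every level-$\alpha$ test satisfies $\mathrm E_0\phi\le\alpha$.

Optional stopping of the martingale $e^{\pi^2z/8}\cos\{\pi W_1(z)/2\}$ shows that $\mathrm P(\sup_{[0,z]}|W_1|<1)\ge e^{-\pi^2z/8}$. Thus the event $E=\{\max_t|u_t|\le1\}$ has $\mathrm P_0(E)\ge\sqrt\alpha$.

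On $E$, the points $(\Delta u_t-Gu_{t-1},\xi_t)$ lie in a fixed compact set, where $F$ is bounded below. The null density of $(\Delta u_t,\xi_t)$ is at most $C\sigma^{-r}$. The likelihood ratio of the alternative to $\mathrm P_0$ is therefore at least $(c\sigma^r)^T$ on $E$, and
$$\mathrm E_{\mu,\tau,\Pi,f}(1-\phi)\ge(c\sigma^r)^T(\sqrt\alpha-\alpha)\ge0.4\,e^{-T}(c\sigma^r)^T .\qquad∎$$

### A.3 Proof of Theorem 3.2

Now $a\to\infty$ and $\sigma\to0$, so $e^{-cT}=o(\alpha)$ for every $c>0$. We must show that
$$T^{-1}\log(\sigma^{-rT}\beta_T)\to\Gamma:=\tfrac r2\log(8/r)-\log|\det G|-\mathcal D .$$

For any densities $\nu$ and $g$ with $\sqrt\nu\in H^1$, put
$$\Psi(\nu,g)=\tfrac12\log\det\frac{J(\nu)}{2\pi e}+\iint\nu(\zeta)g(\xi)\log\frac{g(\xi)}{F(\zeta,\xi)}\,d\zeta\,d\xi .$$
The $\zeta$-marginal of $F$ is bounded, so the integrand has an integrable negative part. When $\nu$ has finite variance, $\Psi$ is the objective in (3).

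Suppose $\Psi(\nu,g)<\infty$. Multiply $\sqrt\nu$ by a smooth cutoff at scale $n$, restrict $g$ to $\{|\xi|\le n,\ g\le n\}$, and renormalize both. The Fisher information converges as $n\to\infty$, and so does the double integral, by dominated convergence. Hence $\mathcal D$ is the infimum of $\Psi$ over all pairs. It is also the infimum over pairs with compact supports and bounded $g$.

#### Lower bound

Take a pair $(\bar\nu,g)$ of the latter kind and $\eta\in(0,1)$. Let $\nu$ be the density of $-G^{-1}\zeta$ when $\zeta\sim\bar\nu$, so that $J(\nu)=G'J(\bar\nu)G$. Set $\Omega=(1-\eta)(8/r)J(\nu)^{-1}$.

Under $\mathrm P_0$, let $u_t=W(\sigma^2t)$, where $W$ is a Brownian motion with covariance $\Omega$. Let the $\xi_t$ be i.i.d. with density $g$, independently of $W$. With $\varphi_\Omega$ the $N(0,\Omega)$ density, the log-likelihood ratio of the alternative to $\mathrm P_0$ is
$$\mathcal L=rT\log\sigma+\sum_t\big\{\log F(\Delta u_t-Gu_{t-1},\xi_t)-\log g(\xi_t)-\log\varphi_\Omega(\Delta u_t/\sigma)\big\}.$$

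We use the lower bound for Brownian occupation measures (Donsker and Varadhan, 1976; Gärtner, 1977). If $\mathcal B$ is an open ball containing $0$ and the support of $\nu$, and $U$ is a weak neighborhood of $\nu$, then
$$\liminf_{a\to\infty}\frac1a\log\mathrm P\Big(\frac1a\int_0^a\delta_{W(z)}dz\in U,\ W[0,a]\subset\mathcal B\Big)\ge-\frac18\operatorname{tr}\{\Omega J(\nu)\}.$$
Here the right side equals $-(1-\eta)$. Let $\ell(u)=\int g(\xi)\log F(-Gu,\xi)\,d\xi$, which is continuous. For large $T$, with probability at least $3\alpha$, the path $W[0,a]$ stays in $\mathcal B$ and $a^{-1}\int_0^a\ell(W)\ge\int\ell\,d\nu-\eta$.

On this event, all arguments of $F$ lie in a compact set on which $\log F$ is bounded and uniformly continuous. Outside a further event of probability $O(e^{-cT})$, the following three statements hold.

1. Replacing $\Delta u_t$ by $0$ in $T^{-1}\sum_t\log F$, and replacing $a^{-1}\int_0^a\ell(W)$ by $T^{-1}\sum_t\ell(u_{t-1})$, changes each by at most $\eta$. Both errors are bounded by an average of bounded functions of the oscillations of $W$ on the intervals $[\sigma^2(t-1),\sigma^2t]$. These terms are i.i.d. with mean tending to zero, so Hoeffding's inequality applies.
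2. We have $T^{-1}\sum_t\{\log F(-Gu_{t-1},\xi_t)-\ell(u_{t-1})\}\ge-\eta$, by Hoeffding's inequality given $W$.
3. The average of $\log g(\xi_t)+\log\varphi_\Omega(\Delta u_t/\sigma)$ exceeds its mean by at most $\eta$. Chernoff's bound applies because the summands are integrable and bounded above, with a law that does not depend on $T$.

Thus, with $\mathrm P_0$-probability at least $2\alpha$,
$$\mathcal L/T\ge r\log\sigma+\tfrac r2\log\{8(1-\eta)/r\}-\log|\det G|-\Psi(\bar\nu,g)-5\eta .$$
By Remark 2.1, a level-$\alpha$ test accepts on this event with $\mathrm P_0$-probability at least $\alpha=e^{-o(T)}$. Change measure, let $\eta\downarrow0$, and optimize over $(\bar\nu,g)$. This gives $\liminf T^{-1}\log(\sigma^{-rT}\beta_T)\ge\Gamma$.

#### Upper bound

Fix $\eta\in(0,1]$, and take $R=R(p,\eta)$ and $s=R\sigma$. Using the parameters of the alternative, compute from the data
$$u_t=B'(y_t-\mu-\tau t),\qquad X_t=\Delta u_t/\sigma,\qquad \xi_t=A_\perp'(\Delta y_t-\tau).$$
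Let $M_T$ be the empirical measure of $(u_{t-1},X_t,\xi_t)$, $t=1,\dots,T$. Neighborhoods below are open in the weak topology. Under any null law the pairs $(X_t,\xi_t)$ are i.i.d. Their law $g^0$ is arbitrary and may depend on $T$.

For a law $g$ of $(x,\xi)$ and a continuous, compactly supported $\chi:\mathbb R^r\to[0,1]$, define
$$\Omega_\chi(g)=\tfrac12\iint\chi(x)\chi(\tilde x)(x-\tilde x)(x-\tilde x)'\,dg\,dg .$$
Let $\mathcal A$ be the set of product measures $\nu(du)\,g(dx,d\xi)$ such that
$$\int V\,d\nu\le1,\qquad V:=-\frac{\operatorname{tr}\{\Omega_\chi(g)\nabla^2w\}}{2w},\tag{7}$$
for all such $\chi$ and all $w=e^k$ with $k\in C_c^\infty(\mathbb R^r)$.

**Step 1. Each $M\notin\mathcal A$ has a neighborhood $U$ with $\sup_{H_0}\mathrm P(M_T\in U)=o(\alpha)$.**

Suppose first that $M$ is not a product. Then some bounded continuous functions $\varphi_1(u)$ and $\varphi_2(x,\xi)$ have a covariance bounded away from zero on a neighborhood $U$ of $M$. Center $\varphi_2$ under $g^0$, which does not change covariances. Both $\int\varphi_1\varphi_2\,dM_T$ and $\int\varphi_2\,dM_T$ are then averages of bounded martingale differences. Azuma's inequality gives $\mathrm P(M_T\in U)\le4e^{-cT}$.

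Otherwise $M=\nu\otimes g$, and $\int V\,d\nu>1+5\delta$ for some $\chi$, $w$ and $\delta>0$. Let $U$ consist of the measures that satisfy this strict inequality and whose integrals of $\chi$, $\chi x$ and $\chi xx'$ differ from those of $g$ by less than $\vartheta$. If one of these integrals under $g^0$ differs from its value under $g$ by more than $2\vartheta$, Hoeffding's inequality gives $\mathrm P(M_T\in U)\le2e^{-cT}$. We may therefore assume $\Omega_\chi(g^0)=\Omega_\chi(g)+O(\vartheta)$.

On $L^2(\mathbb R^r)$ define $P\psi(u)=\mathrm E\psi(u+\sigma X_1)$. With $Y=\sigma(X_1-X_2)$,
$$\|P\psi\|_2^2=\mathrm E\int\psi(u)\psi(u+Y)\,du .$$
The inner integral is at most $\|\psi\|_2^2$. By the arithmetic–geometric mean inequality, it is also at most
$$\int\psi(u)^2\,\frac{w(u+Y)+w(u-Y)}{2w(u)}\,du .$$
Give the second bound the weight $\chi(X_1)\chi(X_2)$ and the first bound the remaining weight. A Taylor expansion of $w$ yields
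$$\|P\psi\|_2^2\le\int\psi^2\{1-2\sigma^2V+C(\vartheta+\sigma)\sigma^2\}.$$
For small $\vartheta$ and large $T$, the operator $\mathcal Q\psi=P(e^{\sigma^2V}\psi)$ therefore has norm at most $e^{\delta\sigma^2}$.

Shift the whole path by one independent vector, uniform on a fixed ball, to obtain $\tilde u_t$. Take the ball so small that $|V(\tilde u_t)-V(u_t)|\le\delta$. Let $\mathcal B$ be the compact support of $V$, let $S_t=\sum_{j=1}^tV(\tilde u_j)$, and let $\psi_0$ be the density of $\tilde u_0$ given $u_0$. For $t\le T$,
$$\mathrm E\big[\mathbf 1_{\mathcal B}(\tilde u_t)e^{\sigma^2S_t}\,\big|\,u_0\big]=\langle\psi_0,\mathcal Q^t\mathbf 1_{\mathcal B}\rangle\le Ce^{\delta a}.$$

If $M_T\in U$ and $T$ is large, then $S_{T-1}>(1+3\delta)T$. The sum $S_t$ moves only when $\tilde u_t\in\mathcal B$, and then by at most $\|V\|_\infty$. Hence at least $\delta T/\|V\|_\infty$ dates satisfy both $\tilde u_t\in\mathcal B$ and $S_t>(1+2\delta)T$. The expected number of such dates is at most $CTe^{-(1+\delta)a}$. It follows that $\mathrm P(M_T\in U)\le Ce^{-(1+\delta)a}=o(\alpha)$.

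**Step 2. An entropy bound on $\mathcal A$.**

For $M=\nu\otimes g\in\mathcal A$, define the measure
$$m(du,dx,d\xi)=\nu(du)\,K(u,x,\xi)\,dx\,d\xi,\qquad K=F(-Gu,\xi)\min\{1,R|u|/|x|\}^{r+1}.$$
It is finite because $\int F(\zeta,\xi)\,d\xi\le C|\zeta|^{-r}$. We claim that
$$-\mathrm{KL}(M\|m)\le\Gamma.\tag{8}$$
We may assume that the divergence is finite. Then $g$ has a density, so $\Omega_\chi=\Omega_\chi(g)$ is positive definite whenever $\int\chi\,dg>0$. Fix such a $\chi$.

Averaging over translates of $k$ shows that (7) also holds for $\nu_\epsilon=\nu*N(0,\epsilon I)$. The function $k=\frac12\log(1+\nu_\epsilon/\delta)$ and its first two derivatives vanish at infinity. It is thus a $C^2$ limit of functions in $C_c^\infty$, and may be used in (7). Integration by parts gives
$$1\ge\frac12\int\big(\nabla k'\Omega_\chi\nabla\nu_\epsilon-\nu_\epsilon\nabla k'\Omega_\chi\nabla k\big)\ge\frac18\int\frac{\nabla\nu_\epsilon'\Omega_\chi\nabla\nu_\epsilon}{\nu_\epsilon+\delta}.$$
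Letting $\delta\downarrow0$ shows that $\operatorname{tr}\{\Omega_\chi J(\nu_\epsilon)\}\le8$, so $\sqrt{\nu_\epsilon}$ is bounded in $H^1$. Along a sequence $\epsilon\downarrow0$ it converges weakly in $H^1$ and strongly in $L^2_{\rm loc}$. Hence $\nu$ has a density, $\sqrt\nu\in H^1$, and $\operatorname{tr}\{\Omega_\chi J(\nu)\}\le8$.

Now let $\chi\uparrow1$. Under $g$, the variable $x$ has a finite covariance $\Omega$ with $\operatorname{tr}\{\Omega J(\nu)\}\le8$. Consequently $\det\Omega\,\det J(\nu)\le(8/r)^r$.

Let $g_2$ be the $\xi$-marginal of $g$, and let $\varphi$ be the Gaussian density with the mean and covariance of $x$. Then
$$\log\frac Kg\le\log\frac{F(-Gu,\xi)}{g_2(\xi)}+\log\frac{\varphi(x)g_2(\xi)}{g(x,\xi)}-\log\varphi(x).$$
Integrate against $M$. The middle term contributes at most zero, and the last contributes $\frac12\log\det(2\pi e\Omega)$. With $\bar\nu$ the law of $-Gu$, we obtain
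$$-\mathrm{KL}(M\|m)\le\tfrac r2\log(8/r)-\log|\det G|-\Psi(\bar\nu,g_2)\le\Gamma .$$

**Step 3. Each $M\in\mathcal A$ has a neighborhood $U$ such that, under the alternative and for large $T$,**
$$\mathrm P\{\Xi_T(s)\le\eta,\ M_T\in U\}\le\sigma^{rT}e^{T\{\Gamma+\eta+r(r+1)\eta\}}.\tag{9}$$

The variational formula for relative entropy states that $-\mathrm{KL}(M\|m)$ is the infimum of $\log\int e^\Phi dm-\int\Phi\,dM$ over bounded continuous $\Phi$. By (8), we can choose $\Phi$ so that $Z(u):=\iint e^\Phi K\,dx\,d\xi$ satisfies
$$e^{-\int\Phi\,dM}\int Z\,dM<e^{\Gamma+\eta}.$$

Put $Z_T(u)=\sigma^{-r}\mathrm E[\omega_te^{\Phi(u,X_t,\xi_t)}\mid u_{t-1}=u]$. By (6), these functions are uniformly bounded. The event $\{\bar\rho_t=1\}$ contributes $O(\sigma^{-r}s^{r+1})=o(1)$ to $Z_T(u)$. Its complement contributes
$$\iint_{\sigma|x|<|u|}e^{\Phi(u,x,\xi)}F(\sigma x-Gu,\xi)\min\{1,R|u|/|x|\}^{r+1}dx\,d\xi .$$
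For bounded $u$, the integrand is at most $C(1+|\xi|)^{-p-\gamma}(1+|x|)^{-r-1}$. By dominated convergence, $Z$ is continuous and $Z_T\to Z$ locally uniformly. Hence there is a neighborhood $U$ of $M$ such that, for large $T$,
$$e^{-\int\Phi\,dM'}\int Z_T\,dM'\le e^{\Gamma+\eta}\qquad\text{for all }M'\in U.$$

The product
$$\mathcal M=\prod_{t=1}^T\frac{\omega_t\,e^{\Phi(u_{t-1},X_t,\xi_t)}}{\sigma^rZ_T(u_{t-1})}$$
has mean one. Also $\prod_tZ_T(u_{t-1})\le(\int Z_T\,dM_T)^T$, by the arithmetic–geometric mean inequality. On $\{M_T\in U\}$ we therefore have $\prod_t\omega_t\le\mathcal M\,\sigma^{rT}e^{T(\Gamma+\eta)}$. Together with (4), this proves (9).

**Step 4. Construction of the test.**

By (4) and (6), we can choose a constant $N$ so large that, under the alternative,
$$\mathrm P\Big\{\Xi_T(s)\le\eta,\ \sum_t\log n_t>NT\Big\}\le\sigma^{rT}e^{T\Gamma}.\tag{10}$$

Suppose instead that $\Xi_T(s)\le\eta$ and $\sum_t\log n_t\le NT$. By (4), the fraction of dates with $\bar\rho_t>h_0$ is at most $r\eta/\log(h_0/s)=o(1)$. At the other dates, (5) gives $|u_{t-1}|\le n_t/h_0$, and $|X_t|=R|u_{t-1}|\bar\rho_t/s$. Move the atoms of the exceptional dates to the origin. By (4) again, the resulting measure lies in
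$$\mathcal C=\Big\{M:\int\log(1+|(u,x,\xi)|)\,dM\le N'\Big\}$$
for a constant $N'$. Thus $M_T$ is within a deterministic $o(1)$ total variation distance of the weakly compact set $\mathcal C$.

Cover $\mathcal C$ by finitely many of the neighborhoods from Steps 1 and 3. For large $T$, their union contains every such $M_T$. Reject $H_0$ if $\Xi_T(s)>\eta$, or if $M_T$ belongs to one of the selected neighborhoods from Step 1.

By Lemma A.3 and Step 1, the size of this test is at most $\alpha/2+o(\alpha)$, so it has level $\alpha$ for large $T$. By (9) and (10),
$$\limsup T^{-1}\log(\sigma^{-rT}\beta_T)\le\Gamma+\eta+r(r+1)\eta .$$
Letting $\eta\downarrow0$ completes the proof. ∎

### A.4 Proof of Corollary 3.1

(a) Let $F_1$ and $F_2$ be the marginals of $F$. For sufficiency, take $\nu=F_1$ and $g=F_2$ in (3).

Conversely, suppose that both terms in (3) tend to zero along $(\nu_n,g_n)$. Pinsker's inequality gives $\nu_n\otimes g_n\to F$ in $L^1$. Hence $F=F_1\otimes F_2$ and $\nu_n\to F_1$ in $L^1$. Moreover,
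$$-H(\nu_n)-\int\nu_n\log F_1=\mathrm{KL}(\nu_n\|F_1)\to0 .$$
Since $F_1$ is bounded, Fatou's lemma yields $\liminf H(\nu_n)\ge H(F_1)$.

The formula $b'J(\nu)b=\sup_{k\in C_c^\infty}\int(2b'\nabla k-k^2)\,d\nu$ shows that its left side is lower semicontinuous in $(b,\nu)$. Pass to a subsequence along which orthonormal eigenbases of $J(\nu_n)$ converge. Hadamard's inequality then gives $\liminf\det J(\nu_n)\ge\det J(F_1)$. Thus $\mathcal S(F_1)\le0$, and $F_1$ is Gaussian.

(b) Replace $\nu$ and $g$ by Gaussian densities with the same first two moments. When $F$ is Gaussian, this does not increase the divergence, and it makes $\mathcal S$ zero. If $P$ is the precision matrix of $F$, the best Gaussian pair is $N(0,P_{11}^{-1})$ and $N(0,P_{22}^{-1})$. The minimum is
$$\tfrac12\log\frac{\det P_{11}\det P_{22}}{\det P}=-\tfrac12\sum_i\log(1-\varrho_i^2).$$

(c) Let $\bar\Sigma$ be the prescribed covariance of $(\zeta_t,\xi_t)$, and choose $\delta>0$ with $\delta I<\bar\Sigma$. For $\eta\in(0,1)$, the mixture
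$$F=(1-\eta)N(0,\delta I)+\eta N\big(0,\{\bar\Sigma-(1-\eta)\delta I\}/\eta\big)$$
has covariance $\bar\Sigma$ and satisfies Assumption 1(b). Taking $\nu\otimes g=N(0,\delta I)$ gives $\mathcal D\le-\log(1-\eta)$, which tends to zero with $\eta$. The last assertion follows from (b). ∎

### A.5 Proof of Proposition 4.1

Put $N_n=\sum_{t\le n}x_{t-1}\Delta x_t$. The second moments of $x_t$ are bounded. Hence, with probability at least $1/2$, both $|N_{T-2}|\le CT$ and $|x_{T-2}|\le C$.

On this event, require $x_{T-1}\in[\sqrt T,2\sqrt T]$, and then require $|N_T|=|N_{T-1}+x_{T-1}\Delta x_T|\le1$. The first condition places $\varepsilon_{T-1}$ in an interval of length $\sqrt T$. The second places $\varepsilon_T$ in an interval of length at least $1/\sqrt T$. Both intervals lie in $[-C\sqrt T,C\sqrt T]$ for a larger $C$. The conditional probability of the two requirements is therefore at least $\min_{|\varepsilon|\le C\sqrt T}f(\varepsilon)^2$.

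When they hold and $T$ is large, $\sum_t(\Delta x_t)^2\ge T/4$ and $\sum_tx_{t-1}^2\ge T$. Hence $\Lambda_T\le4/T\le k$. ∎
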